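\documentclass[12pt]{article}
\usepackage{fullpage,amssymb,amsmath,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bt}{\bm{t}}
\newcommand{\ba}{\bm{a}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\tC}{\widetilde{C}}
\newcommand{\hC}{\widehat{C}}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\cum}{cum}

\begin{document}
\title{Valid Polyspectral Estimates and the Block Bootstrap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An estimator of the spectra of orders $2,\ldots,K$ is called valid if it always returns the spectra of some stationary time series; for $K=2$ this is positive definiteness. The minimax rate is found, for every $K$, among all valid estimators, linear or not, whose estimates for a group of channels do not depend on the other channels. It is $N^{-4/5}$ for $K\le3$ and $N^{-2/(K+1)}$ for even $K\ge4$, and an additional odd order costs nothing. From order four on, the optimal lag-window is shown to be a pyramid rather than the generalized Gabr-Rao window, and the block bootstrap is optimal among all such estimators, both in rate and in variance constant.
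\end{abstract}

\section{Introduction}

Lag-windows with nonnegative kernels are the standard means of keeping an estimated spectral density matrix positive definite; cf.\ \cite{Andrews,NW,Priestley}. The best of them has mean squared error of order $N^{-4/5}$ in a sample of length $N$. The best nonnegative kernel for the bispectrum is given in \cite{RG}, and Berg \cite{Berg} used the symmetric group to find it in every order $k$. Windows of this type have error of order $N^{-4/(k+3)}$ \cite{BP}. However, higher-order spectra are complex-valued, and the sign of the kernel no longer serves its original purpose. That purpose is to make the estimate the spectrum of some stationary series, so that one can simulate from it and variances computed from it are nonnegative. This property, called \emph{validity} here, makes sense jointly for the spectra of orders $2,\ldots,K$. The question behind the optimal kernel problem is how accurate a valid estimator can be.

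We answer this question without assuming that the estimator is built from a lag-window, or that it is linear or continuous. One feature of lag-window estimators is retained: the estimated cross-spectra of a group of channels do not depend on which other channels were recorded. The minimax rate is then $N^{-4/5}$ through order three. At order four a new obstruction appears, and for even $K\ge4$ the rate is $N^{-2/(K+1)}$, even for series known to be one-dependent. If either requirement is dropped, the rate is $N^{-1}$ up to logarithms.

The obstruction has an exact shape. Every such estimator is, lag by lag, asymptotically at least as variable as the lag-window estimator with the same bias at lag one and the window
\begin{equation}\label{pyramid}
\lambda_{\mathrm{pyr}}(t_1,\ldots,t_k)=\Big(1-\max_i t_i+\min_i t_i\Big)^+ ,
\end{equation}
provided its errors at lag zero are of smaller order than that bias. This is Bartlett's window for $k=2$ and the hexagonal pyramid of \cite[Section 6]{Berg} for $k=3$. It is attained by a version of K\"unsch's block bootstrap \cite{Kunsch}. Earlier efficiency results compare particular block bootstraps with one another \cite{Lahiri,Nordman}. Ours also explains why the known ways of reducing their bias give something up. Tapered blocks \cite{PP} and dependent multipliers \cite{Shao} distort the fourth cumulant, while matched blocks \cite{CDHHK}, like eigenvalue clipping \cite{Politis}, let each channel influence the others. The flat-top estimators of \cite{BP} and the minimax theory of tapered cumulant tensors in \cite{TZHW} do not impose validity.

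Three ideas in the proof come from elsewhere. Positive definiteness in high dimension forces smoothness, as in Schoenberg's theorem \cite{Schoenberg}. Covariances of two-valued processes obey a triangle inequality; see \cite{Masry}. Finally, a three-point Fourier test recognizes the coordinate functions on the cube \cite{BLR,Hastad}. Our side condition plays the part of independence of irrelevant alternatives in Arrow's theorem, and the argument is in the spirit of Kalai's Fourier approach to that theorem \cite{Kalai}.

Section 2 gives the definitions. Orders two and three are treated in Section 3, and the main inequality is proved in Section 4. Section 5 derives the minimax rates and the optimal constant. Section 6 shows that for lag-window estimators the obstruction is already present with a single channel.

\section{Validity}

Let $X_t=(X^1_t,\ldots,X^r_t)$, $t\in\bZ$, be a stationary series with $r$ channels. Its cumulant functions of order $k$ are
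\[
C^{\ba}(\bt)=\cum\big(X^{a_1}_{t_1},\ldots,X^{a_k}_{t_k}\big).
\]
They are unchanged by a common shift of the $t_i$ and by permutations of the pairs $(a_i,t_i)$. For one channel and $t_1=0$ these are the symmetries studied in \cite{Berg}. The $k^{\text{th}}$-order spectra are the Fourier transforms in $t_2,\ldots,t_k$, with $t_1=0$. We write $d(\bt)=\max_i t_i-\min_i t_i$.

A \emph{record} is a vector in $\bR^N$, and a \emph{sample} is a finite list of records, one for each channel. An \emph{estimator} assigns to every sample, measurably, shift-invariant arrays $\tC^{\ba}(\bt)$ of orders $2\le k\le K$. It is called
\begin{itemize}
\item[(i)] \emph{projective} if relabeling the channels relabels the estimates, and deleting a channel does not change the estimates that do not involve it;
\item[(ii)] \emph{valid to order $K$} if for every sample there is a process $(Y^a_t)$ with finite $K^{\text{th}}$ moments whose cumulants of orders $2,\ldots,K$ are the $\tC^{\ba}(\bt)$.
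\end{itemize}
We call $Y$ a \emph{realization}, and take it centered unless otherwise stated. The lower bounds use (ii) only for samples with at most $N^4$ channels. The estimators that attain them have strictly stationary realizations for any number of channels.

Extend a sample $x$ periodically and put $X^*_t=x_{t+U}$, with $U$ uniform modulo $N$. The moments $\hat\mu$ and cumulants $\hC$ of $X^*$ are the circular sample moments and cumulants. Every lag-window estimator $\tC^{\ba}(\bt)=\lambda_k(\bt/M)\hC^{\ba}(\bt)$ is projective.

The risk in order $k$ is
\[
R_k=\max_{\ba}\sum_{\bt:\,t_1=0}\E\big(\tC^{\ba}(\bt)-C^{\ba}(\bt)\big)^2 .
\]
By Parseval's identity this is $(2\pi)^{k-1}$ times the largest integrated mean squared error of a $k^{\text{th}}$-order spectrum. Fix $0\le\theta<1$. Let $\cP$ be the class of strictly stationary series with at most $K$ channels, bounded by one, whose strong mixing coefficients satisfy $\alpha(n)\le\theta^{n-1}$ for $n\ge2$. For $\theta=0$ these are the one-dependent series.

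The lower bounds use only the following members of $\cP$.
\begin{itemize}
\item[---] For $2\le k\le K$ and $0\le\rho\le1$, the series $\cT_k(\rho)$ consists of independent vectors in $\{\pm1\}^k$ with law $2^{-k}(1+\rho x^1\cdots x^k)$. Each channel is a sequence of fair signs, and $C^{1\cdots k}(\bm0)=\rho$. We call $\cT_k(0)$ white noise.
\item[---] The series $\mathcal S$ is $(\xi_t,\xi_{t-1})$, where the $\xi_t$ are independent fair signs. Here $C^{12}(0,1)=1$.
\end{itemize}
Three quantities are attached to an estimator. The \emph{error at lag zero}, $\delta$, is the supremum of the root mean squared errors of the $\tC^{\ba}(\bm0)$, of all orders up to $K$, under the series $\cT_k(\rho)$. If this is less than $1/N$ we put $\delta=1/N$. The \emph{bias at lag one} and the \emph{error under white noise} are
\[
\beta=\big|1-\E\tC^{12}(0,1)\big|\ \text{ under }\mathcal S,
\qquad
V_k(\bt)=\E\,\tC^{1\cdots k}(\bt)^2\ \text{ under }\cT_k(0).
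\]
For a lag-window estimator with $\lambda_k(\bm0)=1$, we have $\delta=O(N^{-1/2})$, $\beta\approx|1-\lambda_2(0,1/M)|$ and $NV_k(\bt)\approx\lambda_k(\bt/M)^2$. So $\sqrt{NV_k}$ serves as the lag-window of an arbitrary estimator.

The letters $A$ and $c$ denote positive constants that depend only on $K$, and on $\theta$ in the upper bounds. They may change from line to line.

\section{The Cases $K=2$ and $K=3$}

We begin with a construction that applies to any projective estimator valid to an even order $K$. For a record $x$, let $\Delta(x)$ be the sum of the absolute differences between its estimated auto-cumulants at lag zero, of orders $2,\ldots,K$, and the cumulants of a fair sign. If $x$ is uniform on $\{\pm1\}^N$, then
\begin{equation}\label{Delta}
\E\Delta(x)\le K\delta .
\end{equation}
Call $x$ \emph{good} if $\Delta(x)\le1$. Given a sample and a realization $Y$, let $Z$ be the process obtained by replacing with zero every channel whose record is not good. Write $\E_*$ and $\cum_*$ for expectations and cumulants with the sample held fixed. In a channel with record $x$,
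\begin{equation}\label{trunc}
\E_*Z=0,\qquad \E_*Z^K\le A,\qquad \E_*(Y-Z)^2\le2\Delta(x).
\end{equation}
A joint cumulant of $Z$ equals the corresponding estimate if all the records involved are good, and is zero otherwise. By projectivity, \emph{a joint moment of $Z$ of order at most $K$ has the same value in every sample containing the channels involved}. This lets us carry moment bounds from one sample to another.

Fix $0\le n\le N$ and let $\Omega$ be the set of sign strings $\omega=(\omega_{1-n},\ldots,\omega_N)$. For $0\le s\le n$, let $Z_s(\omega)$ be the value at time $s$ of a channel with record
\[
(\omega_{1-s},\ldots,\omega_{N-s}).
\]
Each such variable that we introduce gets a channel of its own, even if two records happen to coincide. When the strings are random, $\E$, $\Pr$ and the norms $\|\cdot\|_p$ refer to the strings and the realization together.

For uniform $\omega$, the records of $Z_s(\omega)$ and $Z_{s+1}(\omega)$ form a sample from $\mathcal S$. Before truncation, the difference of these two variables has mean square at most $2\beta+2\delta$. Hence by \eqref{Delta} and \eqref{trunc},
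\begin{equation}\label{onestep}
\|Z_{s+1}(\omega)-Z_s(\omega)\|_2\le\sqrt{2\beta}+A\sqrt\delta .
\end{equation}
For $\bt\in\{0,\ldots,n\}^k$ and independent uniform $\omega^1,\ldots,\omega^k$, put
\[
H_{\bt}=\cum_*\big(Z_{t_1}(\omega^1),\ldots,Z_{t_k}(\omega^k)\big),
\qquad
g_{\bt}(\rho)=\E\Big[H_{\bt}\prod_u\big(1+\rho\,\omega^1_u\cdots\omega^k_u\big)\Big].
\]
The product is a probability density under which each $\omega^i$ is still uniform. When all the $t_i$ are equal, it makes the records a sample from $\cT_k(\rho)$. Therefore
\begin{equation}\label{gzero}
g_{(s,\ldots,s)}=g_{\bm0},\qquad |g_{\bm0}(\rho)-\rho|\le A\delta\quad(0\le\rho\le1).
\end{equation}
Since $H_{\bt}$ depends on only $N$ coordinates of $\omega^1$, and $\E H_{\bt}^2\le V_k(\bt)$, the inequalities of Cauchy-Schwarz and Bessel give
\begin{equation}\label{CR}
g_{\bt}'(0)=\sum_u\E\big[H_{\bt}\,\omega^1_u\cdots\omega^k_u\big]\le\sqrt{NV_k(\bt)} .
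\end{equation}

The task is thus to bound $g'_{\bt}(0)$ from below. An estimator that sets small sample cumulants to zero can have $g(\rho)$ close to $\rho$ and $g'(0)$ close to zero. The next lemma rules this out for valid estimators.

\begin{lemma}\label{smooth}
Let $N\ge2$, $m=N^3$, and let $B$ be a symmetric function on $\Omega\times\Omega$. Suppose that for all $\omega^1,\ldots,\omega^m\in\Omega$ the matrix with unit diagonal and off-diagonal entries $B(\omega^a,\omega^{a'})$ is positive semidefinite. Let
\[
g(\rho)=\E\Big[B(\omega,\omega')\prod_u(1+\rho\,\omega_u\omega'_u)\Big],
\]
with $\omega,\omega'$ independent and uniform. Then $|g''|\le74$ on $[0,\frac12]$.
\end{lemma}

\begin{proof}
We have $|B|\le1$, so $|g|\le1$ on $[0,1]$. Drawing the $\omega^a$ independently from a law $\nu$ shows that for any function $|\phi|\le1$,
\begin{equation}\label{nearPD}
\iint\phi(\omega)\phi(\omega')B(\omega,\omega')\,d\nu\,d\nu\ge-\frac1{m-1}.
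\end{equation}
The $j^{\text{th}}$ derivative of $g$ is a sum of at most $(2N)^j$ terms of the form
\[
\E\Big[B(\omega,\omega')\prod_{u\in S}\omega_u\omega'_u\prod_{u\notin S}(1+\rho\,\omega_u\omega_u')\Big],\qquad |S|=j.
\]
Each term is the average, over uniform $y\in\Omega$, of the left side of \eqref{nearPD} with $\phi=\prod_{u\in S}\omega_u$ and $\nu$ of density $\prod_{u\notin S}(1+\sqrt\rho\,y_u\omega_u)$. So $g''\ge-10$ and $g'''\ge-10$ on $[0,1]$. At some point of $[\frac12,1]$ the value of $g''$ is $16\big(g(1)-2g(\frac34)+g(\frac12)\big)\le64$. Hence $g''\le74$ on $[0,\frac12]$.
\end{proof}

We use the lemma through Taylor's formula at $\rho=\sqrt\epsilon$. For $0<\epsilon\le\frac14$,
\begin{equation}\label{slope}
|g''|\le A\ \text{ and }\ |g(\rho)-\rho|\le\epsilon\ \text{ on }[0,\tfrac12]
\quad\Longrightarrow\quad g'(0)\ge1-(2+A)\sqrt\epsilon .
\end{equation}

\begin{theorem}\label{two}
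Every projective estimator valid to order two satisfies $NV_2(0,n)\ge\frac14$ for $1\le n\le c(\beta+\delta)^{-1/2}$.
\end{theorem}

\begin{proof}
Since $\delta\ge1/N$ and $c$ is small, $N$ is large and $n\le N$. Summing \eqref{onestep} in a sample with $n+1$ channels gives $\|Z_n(\omega)-Z_0(\omega)\|_2\le Ac$. By the Cauchy-Schwarz inequality and \eqref{gzero}, the function $g=g_{(0,n)}$ satisfies $|g(\rho)-\rho|\le Ac$.

Put $F_\pm(\omega)=Z_0(\omega)\pm Z_n(\omega)$ and $B_\pm(\omega,\omega')=\E_*F_\pm(\omega)F_\pm(\omega')$. In a sample with $2m$ channels, the Gram matrix of $F_\pm(\omega^1),\ldots,F_\pm(\omega^m)$ has off-diagonal entries given by $B_\pm$ and diagonal entries at most $A$. So Lemma \ref{smooth} applies to $B_\pm/A$. The functions $g_\pm$ formed from $B_\pm$ satisfy $g_+-g_-=4g$, whence $|g''|\le A$ on $[0,\frac12]$. For small $c$, \eqref{slope} gives $g'(0)\ge\frac12$, and \eqref{CR} finishes the proof.
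\end{proof}

Thus a bias of order $M^{-2}$ forces a window of width $M$, just as it does for nonnegative kernels. Order three adds no further restriction. In fact, when the highest order is odd, symmetry is essentially the only constraint on it. The construction below uses sums of linear processes, as was done for the bispectrum in \cite{SS}.

\begin{lemma}\label{odd}
Let $K\ge3$ be odd and $\epsilon>0$. Let $D^{\ba}(\bt)$ be a symmetric shift-invariant array of order $K$ on finitely many channels, absolutely summable over $t_1=0$. Then there is a centered strictly stationary series with finite $K^{\text{th}}$ moments whose covariance is $\epsilon$ times the identity, whose cumulants of orders $3,\ldots,K-1$ vanish, and whose cumulant of order $K$ is $D$.
\end{lemma}

\begin{proof}
First, given $v>0$ and $\kappa\in\bR$, there is a centered variable $\zeta$ with cumulants $v,0,\ldots,0,\kappa$ in orders $2,\ldots,K$ and with $\E|\zeta|^K\le|\kappa|+Av^{K/2}$. Start with the Gauss quadrature for $N(0,v)$ on $K+1$ nodes, and add mass $|\kappa|L^{-K}$ at $L\operatorname{sign}\kappa$. This changes the moment of order $K$ by $\kappa$, and those of orders $0,\ldots,K-1$ by $O(1/L)$. The latter changes can be cancelled, without affecting the $K^{\text{th}}$ moment, by solving a Vandermonde system for the $K+1$ weights. For large $L$ the weights stay positive.

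Now apply the polarization identity to the entries of $D$ with $\min_it_i=0$. This gives
\[
D^{\ba}(\bt)=\sum_l\kappa_l\sum_{s\in\bZ}\prod_{i=1}^Ku_l(a_i,t_i-s),
\qquad\sum_l|\kappa_l|<\infty,\quad\sum_{a,t}|u_l(a,t)|\le1 .
\]
Choose $v_l>0$ with $\sum_lv_l\le\epsilon$, and independent variables $\zeta_{l,s}$ as above with parameters $v_l,\kappa_l$. The series $\sum_{l,s}u_l(a,t-s)\zeta_{l,s}$ converges in $L^K$ by Rosenthal's inequality, and it has the required cumulants of orders $3,\ldots,K$. Its covariance operator has norm at most $\epsilon$, so an independent stationary Gaussian series can supply the rest of the covariance.
\end{proof}

\begin{corollary}
The Gabr-Rao lag-window, together with the window $e^{-x^2}$ in order two, is valid to order three for any pair of bandwidths.
\end{corollary}

\begin{proof}
The Gabr-Rao window is symmetric and decays like $|\bt|^{-5/2}$, by the Bessel function formula in \cite[Section 3]{Berg}. So it is summable. The sampled Gaussian window has a strictly positive continuous Fourier series. By Lemma \ref{odd}, and after adding a Gaussian series, there is a centered scalar series $W$ whose second and third cumulant functions are the two sampled windows. With $W$ independent of $X^*$, the series $W_t(X_t^*-\bar x)$ is a realization.
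\end{proof}

\section{The General Case}

Fourth moments can detect that a variable takes only two values. For such variables, mean squared increments are subadditive, whereas in \eqref{onestep} only their square roots are. This turns the width $\beta^{-1/2}$ of Theorem \ref{two} into $\beta^{-1}$.

\begin{theorem}\label{main}
Let $K\ge4$ be even. There is a constant $A$, depending only on $K$, such that every projective estimator that is valid to order $K$ on samples with at most $N^4$ channels satisfies
\[
\sqrt{NV_k(\bt)}\ \ge\ 1-\big(\sqrt\beta+A\sqrt\delta\big)^2\,d(\bt)-A\delta^{1/A}
\]
for all $2\le k\le K$ and all $\bt\in\bZ^k$.
\end{theorem}

\begin{proof}
We may assume that $\delta$ is small, and hence that $N$ is large. Write $\eta$ for any bound of the form $A\delta^{1/A}$. Since $\delta\ge1/N$, fixed negative powers of $N$ are at most $\eta$. Let $b=(\sqrt\beta+A\sqrt\delta)^2$, where $A\ge1$ is the constant arising in Step 1. Shift $\bt$ into $\{0,\ldots,n\}^k$ with $n=d(\bt)$. There is nothing to prove unless $bn\le1$, and then $n\le N$.

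\medskip\noindent\emph{Step 1: the realization changes slowly.}
Let $Q(y)=(y^2-1)^2(y^2+1)^{K/2-2}$. This polynomial has degree $K$ and dominates both $(|y|-1)^2$ and $(|y|-1)^K$. The expectation $\E_*Q(Z)$ is a polynomial in the cumulants of $Z$ that vanishes at the cumulants of a fair sign. So it is at most $A\Delta(x)$ in a channel with a good record $x$. In any other channel $Z=0$ and $\Delta(x)>1$. Let $\sigma_s(\omega)\in\{\pm1\}$ be the sign of $Z_s(\omega)$, with the sign of zero taken as $1$. By \eqref{Delta},
\begin{equation}\label{signs}
\|Z_s(\omega)-\sigma_s(\omega)\|_2^2+\|Z_s(\omega)-\sigma_s(\omega)\|_K^K\le A\delta .
\end{equation}
Now work in the sample consisting of the channels of $Z_0(\omega),\ldots,Z_n(\omega)$. By \eqref{onestep} and \eqref{signs}, $\|\sigma_{s+1}-\sigma_s\|_2^2\le2b$. But $\|\sigma_s-\sigma_{s'}\|_2^2=4\Pr(\sigma_s\ne\sigma_{s'})$, which is at most $2b|s-s'|$ by the union bound. Using \eqref{signs} again, and $bn\le1$,
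\begin{equation}\label{slow}
\|Z_s(\omega)-Z_{s'}(\omega)\|_2^2\le2b|s-s'|+\eta .
\end{equation}
This is a statement about second moments, so it holds in every sample containing the two channels.

\medskip\noindent\emph{Step 2: the slope at lag zero.}
Let $g=g_{(0,0,0)}$. We claim that
\begin{equation}\label{third}
g'(0)\ge1-\eta .
\end{equation}
Put
\[
F_\pm(\omega)=Z_0(y)Z_0(y\omega)\pm Z_0(\omega),
\]
where $y\omega$ is the coordinatewise product and $y$ is a uniform string, drawn afresh for each copy of $F_\pm$. Let $B_\pm(\omega,\omega')$ be the expectation of $F_\pm(\omega)F_\pm(\omega')$ with $\omega,\omega'$ fixed. It involves only moments of order at most four, so it does not depend on the rest of the sample. Also $\E F_\pm(\omega)^2\le A$ by \eqref{trunc}. A sample with $3m$ channels now shows that Lemma \ref{smooth} applies to $B_\pm/A$.

If $(\omega,\omega')$ has density $\prod_u(1+\rho\,\omega_u\omega'_u)$, then the triple $(y,y\omega,\omega')$ has the density that appears in the definition of $g$. Therefore the functions formed from $B_\pm$ satisfy $g_+-g_-=4g$, and $|g''|\le A$ on $[0,\frac12]$. The claim follows from \eqref{gzero} and \eqref{slope}.

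\medskip\noindent\emph{Step 3: the realization copies one observation.}
Draw independent uniform strings $\omega^{ia}$ for $1\le i\le K$ and $1\le a\le m=N^3$. Form one sample from the channels of all the $Z_s(\omega^{ia})$ with $s\in\{t_1,\ldots,t_k\}$. It has at most $K^2m\le N^4$ channels. Define the random vectors
\[
v_{is}=\frac1m\sum_{a=1}^mZ_s(\omega^{ia})\,\omega^{ia}\in\bR^{N+n}.
\]
For vectors, $|\cdot|$ is the Euclidean norm and $\|v\|_p=(\E|v|^p)^{1/p}$.

Let $\gamma$ be the largest eigenvalue among the $K$ matrices $m^{-1}\sum_a\omega^{ia}(\omega^{ia})^{\mathsf T}$. For all real $f_1,\ldots,f_m$,
\begin{equation}\label{bessel}
\Big|\frac1m\sum_af_a\,\omega^{ia}\Big|^2\le\frac\gamma m\sum_af_a^2 .
\end{equation}
We always have $\gamma\le2N$. By Hoeffding's inequality, outside an event of probability at most $AN^2e^{-\sqrt N/2}$ all off-diagonal entries of these matrices are at most $N^{-5/4}$ in absolute value, and then $\gamma\le1+2N^{-1/4}$. The exceptional event depends only on the strings. By \eqref{trunc} and \eqref{bessel}, it contributes at most $\eta$ to any moment of $|v_{is}|$ of order up to $K$. So \eqref{bessel}, combined with \eqref{signs} and with \eqref{slow}, gives
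\begin{equation}\label{vbounds}
\big\|(|v_{is}|-1)^+\big\|_K\le\eta,\qquad\|v_{1s}-v_{1s'}\|_2^2\le2b|s-s'|+\eta .
\end{equation}
Let $w_{is}$ be the point of the unit ball nearest to $v_{is}$, so that $\|v_{is}-w_{is}\|_K\le\eta$.

In the expansions of $\E|v_{is}|^2$ and $\E\langle v_{is},v_{1s}\rangle$, all terms involving two different draws have the same expectation, by projectivity. Every term is at most $AN/m^2$ in absolute value. Thus $\|v_{is}-v_{1s}\|_2^2\le AN/m$. Since the $w_{is}$ are bounded, it follows that $\|v_{is}-w_{1s}\|_K\le\eta$ for every $i$.

The variables $Z$ are centered, so their third moments are cumulants, and
\[
\E\sum_uv_{1s}(u)v_{2s}(u)v_{3s}(u)=g'_{(s,s,s)}(0)=g'(0).
\]
By \eqref{third} and H\"older's inequality, $\E\sum_uw_{1s}(u)^3\ge1-\eta$. Let $J_s$ be the first index at which $w_{1s}$ is largest, and let $e_u$ denote the standard basis vectors. If $|w|\le1$ and $w(J)$ is the largest coordinate of $w$, then
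\[
\sum_uw(u)^3\le w(J)^+\le\frac{1+w(J)}2\le1-\frac14|w-e_J|^2 .
\]
Hence $\|w_{1s}-e_{J_s}\|_2\le\eta$, and by boundedness
\begin{equation}\label{dictator}
\|v_{is}-e_{J_s}\|_K\le\eta\qquad\text{for all $i$ and $s$}.
\end{equation}
Now $\|e_{J_s}-e_{J_{s'}}\|_2^2=2\Pr(J_s\ne J_{s'})$, so \eqref{vbounds} gives $\Pr(J_s\ne J_{s'})\le b|s-s'|+\eta$. Arrange the $t_i$ in increasing order and sum over neighbors to obtain
\begin{equation}\label{same}
\Pr(J_{t_1}=\cdots=J_{t_k})\ge1-b\,d(\bt)-\eta .
\end{equation}

\medskip\noindent\emph{Step 4: the slope at lag $\bt$.}
Consider the multilinear form
\[
\tau(v_1,\ldots,v_k)=\E\sum_u\cum_*\big(v_1(u),\ldots,v_k(u)\big).
\]
Expanding the cumulant in moments, and using H\"older's inequality together with $\sum_u|v(u)|^k\le|v|^k$, we get $|\tau|\le A\prod_i\|v_i\|_K$. By multilinearity and projectivity, $\tau(v_{1t_1},\ldots,v_{kt_k})=g'_{\bt}(0)$. So \eqref{dictator} gives
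\[
g'_{\bt}(0)\ge\tau\big(e_{J_{t_1}},\ldots,e_{J_{t_k}}\big)-\eta .
\]
Expand the right side over the partitions of $\{1,\ldots,k\}$. The partition with one block contributes the probability in \eqref{same}. Any other partition contributes at most $A\E\langle p_i,p_l\rangle$ in absolute value, where $i$ and $l$ lie in different blocks and $p_i=\E_*e_{J_{t_i}}$. Since $\E_*v_{it_i}=0$, \eqref{dictator} shows that $\|p_i\|_2\le\eta$. Therefore $g'_{\bt}(0)\ge1-b\,d(\bt)-\eta$, and the theorem follows from \eqref{CR}.
\end{proof}

\section{The Block Bootstrap}

Step 3 says that a realization behaves as though it copied a stretch of the data and occasionally jumped to another stretch. We now show that estimators which do exactly this attain the bound.

Fix $0<q<1$ and $L\in\{1,2,\ldots,\infty\}$. Between each pair of consecutive integers place a \emph{restart} with probability $1-q$, independently. Every restart is a \emph{cut}. If $L<\infty$, place further cuts between successive restarts, at spacing $L$ and with an independent uniform phase. On each block between cuts, let $Y$ be an independent copy of $X^*$. The cumulants of $Y$ define a projective estimator that is valid to every order. For $L=\infty$ this is the stationary bootstrap of \cite{PR}. For $q$ near one it is a block bootstrap with block length $L$, in which the rare restarts make the cumulants summable.

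Let $t_1\le\cdots\le t_k$, and let $p$ be the law of the set of gaps $(t_i,t_{i+1})$ that contain a cut. Conditioning on this set gives
\begin{equation}\label{expansion}
\tC^{\ba}(\bt)=\Phi(p,\hat\mu)=\sum_\pi c_\pi(p)\prod_{S\in\pi}\hat\mu_S .
\end{equation}
Here $\pi$ runs over the partitions of $\{1,\ldots,k\}$, $\hat\mu_S$ is the sample moment of the variables indexed by $S$, and the $c_\pi$ are fixed polynomials. The coefficient of the partition with one block is the probability of no cut,
\begin{equation}\label{nocut}
q^{d(\bt)}\big(1-d(\bt)/L\big)^+ .
\end{equation}
Let $\ell\ge d(\bt)/(k-1)$ be the length of the largest gap. Given a restart in that gap, the variables on its two sides are independent, so all the $c_\pi$ vanish at the conditional law. That law is within $q^\ell$ of $p$ in total variation. Therefore
\begin{equation}\label{coeff}
|c_\pi(p)|\le Aq^\ell .
\end{equation}

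We also need a standard bound for the sample moments. Uniformly over $\cP$, in orders up to $K$,
\begin{equation}\label{moments}
\E\big(\hat\mu^{\ba}(\bt)-\mu^{\ba}(\bt)\big)^2\le A\Big(\frac1N+\frac{d(\bt)^2}{N^2}\Big).
\end{equation}
Indeed, periodic extension affects at most $d(\bt)$ of the $N$ products being averaged. To bound the covariance of the products at times $\bt$ and $\bt+u$, put $h=\min_{i,j}|t_i+u-t_j|$. If $h\ge1$, sort the $2k$ times and split them into maximal runs belonging to the same product. The runs are at least $h$ apart, so all three expectations in the covariance factor over the runs with error at most $A\alpha(h)$. The covariances therefore have a bounded sum over $u$, which proves \eqref{moments}. The same bound holds for $\hC$, which is a polynomial in bounded sample moments.

\begin{theorem}\label{rates}
Let $K\ge2$. As $N\to\infty$, with the infimum taken over all projective estimators valid to order $K$,
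\[
\inf\ \sup_{\cP}\ \max_{2\le k\le K}R_k\ \asymp\
\begin{cases}
N^{-4/5},&K=2,3,\\
N^{-2/(K+1)},&K\ge4\text{ even},\\
N^{-2/K},&K\ge5\text{ odd}.
\end{cases}
\]
For even $K\ge4$ the rate is attained by the stationary bootstrap.
\end{theorem}

\begin{proof}
For the lower bounds it suffices to take $K$ even. Let $R$ be the maximal risk of an estimator and put $\epsilon=\max(\sqrt R,1/N)$, so that $\beta,\delta\le\epsilon$. We may assume that $\epsilon$ is small. If $K=2$, Theorem \ref{two} gives $\epsilon^2\ge R\ge c\,\epsilon^{-1/2}/N$. If $K\ge4$, Theorem \ref{main} gives $NV_K(\bt)\ge\frac14$ whenever $d(\bt)\le c/\epsilon$, and hence $\epsilon^2\ge R\ge c\,\epsilon^{1-K}/N$. So $\epsilon\ge cN^{-2/5}$ in the first case and $\epsilon\ge cN^{-1/(K+1)}$ in the second. For large $N$ this forces $R=\epsilon^2$, and the lower bounds follow.

For the upper bounds, note that the moments of a series in $\cP$ factor across the largest gap with error at most $4\alpha(\ell)$. Thus $|C^{\ba}(\bt)|\le A\alpha(\ell)$ when $\ell\ge1$.

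If $K=2$, the window $e^{-(x/M)^2}$ is valid by the Schur product theorem, with a Gaussian realization. By \eqref{moments} its risk is at most $A(M^{-4}+M/N+M^3/N^2)$. Take $M=N^{1/5}$.

If $K\ge4$ is even, take $L=\infty$ and $q=1-1/M$. By \eqref{coeff} and \eqref{moments},
\[
\sum_{\bt:\,t_1=0}\E\big(\Phi(p,\hat\mu)-\Phi(p,\mu)\big)^2\le A\Big(\frac{M^{k-1}}N+\frac{M^{k+1}}{N^2}\Big).
\]
The gaps now escape being cut independently, with probabilities $q_i=q^{t_{i+1}-t_i}$. Regard $\Phi(p,\mu)$ as a polynomial in $(q_1,\ldots,q_{k-1})\in[0,1]^{k-1}$. Its value at $(1,\ldots,1)$ is $C^{\ba}(\bt)$. At every point of the cube it is the cumulant of variables whose moments factor across the largest gap with error at most $4\alpha(\ell)$, so it is bounded by $A\alpha(\ell)$. Its degree is bounded, so its gradient obeys the same bound. Hence
\[
|\Phi(p,\mu)-C^{\ba}(\bt)|\le A\alpha(\ell)\,d(\bt)/M ,
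\]
and the squares of these differences sum to at most $AM^{-2}$. Take $M=N^{1/(K+1)}$.

If $K$ is odd, use the estimator just constructed in orders up to $K-1$, and add $1/N$ to the variance of each channel. In order $K$ use $\hC^{\ba}(\bt)$ for $d(\bt)\le A\log N$ and zero elsewhere; this has risk $O(N^{-1}\log^{K-1}N)$. The resulting estimator is projective. The realization used for $K-1$ has summable cumulants of order $K$, since it is Gaussian or satisfies \eqref{coeff}. Adding to it an independent series from Lemma \ref{odd} shows that the estimator is valid to order $K$.
\end{proof}

Both requirements are needed for these slow rates. The truncated estimator in the last paragraph, used in all orders, is projective and has risk $O(N^{-1}\log^{K-1}N)$. Replacing its output by a nearest, or almost nearest, system of cumulant functions in $\ell^2$ makes it valid. By the triangle inequality this costs only a constant factor on $\cP$, but projectivity is lost.

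Validity in order four also limits the estimate of the ordinary spectrum.

\begin{corollary}
A projective estimator that is valid to order four and has $\delta=O(N^{-1/3})$ satisfies $\liminf N^{2/3}\sup_{\cP}R_2>0$.
\end{corollary}

\begin{proof}
If $\beta\ge N^{-1/3}$, use $R_2\ge\beta^2$ under $\mathcal S$. Otherwise Theorem \ref{main} gives $NV_2\ge\frac14$ on a number of lags of order $N^{1/3}$.
\end{proof}

Theorem 3 of \cite{Berg} minimizes the variance, for a given bias, over nonnegative kernels. The next theorem does so over valid estimators. Its condition on $\delta$ corresponds to the normalization $\lambda(\bm0)=1$, and it holds for every estimator that uses the sample cumulants at lag zero.

\begin{theorem}\label{constant}
Let $K\ge4$ be even, and let $M=M_N$ be integers with $M\to\infty$ and $M=o(\sqrt N)$. Consider a sequence of projective estimators, valid to order $K$, with $\delta=o(1/M)$ and $\limsup M\beta\le1$. Then for $2\le k\le K$,
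\[
\liminf_{N\to\infty}\ \frac N{M^{k-1}}\sum_{\bt:\,t_1=0}V_k(\bt)\ \ge\ \int_{\bR^{k-1}}\lambda_{\mathrm{pyr}}(0,\bm x)^2\,d\bm x=\frac2{k+1}.
\]
The block bootstrap with $L=M$ and $q=1-1/(M\log N)$ satisfies the hypotheses and attains the bound for all $k$ at once.
\end{theorem}

\begin{proof}
By Theorem \ref{main}, $\sqrt{NV_k(\bt)}\ge\lambda_{\mathrm{pyr}}(\bt/M)-o(1)$ uniformly over $d(\bt)\le M$, and the inequality follows by Riemann sums. The number of $\bt$ with $t_1=0$ and $d(\bt)\le n$ is $(n+1)^k-n^k\sim kn^{k-1}$. So the integral equals
\[
k(k-1)\int_0^1(1-x)^2x^{k-2}\,dx=\frac2{k+1}.
\]

The bootstrap reproduces the sample cumulants at lag zero, so $\delta=O(N^{-1/2})$. Also $\beta=1-q(1-1/M)+O(1/N)\sim1/M$. Under white noise each $\hat\mu_S$ has mean zero and variance $1/N$, and those with disjoint $S$ are independent. By \eqref{expansion}, \eqref{nocut} and \eqref{coeff},
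\[
\sqrt{NV_k(\bt)}\le\lambda_{\mathrm{pyr}}(\bt/M)+Aq^\ell N^{-1/2}.
\]
The squares of the last term sum to $O\big((M\log N)^{k-1}/N\big)=o(M^{k-1})$, and Minkowski's inequality finishes the proof.
\end{proof}

\section{Univariate Lag-Windows}

The preceding lower bounds use many channels. For lag-window estimators one channel is enough. In view of \eqref{expansion} we allow correction terms, and consider
\begin{equation}\label{corrected}
\tC(\bt)=\lambda_k(\bt/M)\,\hC(\bt)+\sum_\pi\lambda_\pi(\bt/M)\prod_{S\in\pi}\hC(\bt_S).
\end{equation}
Here $\pi$ runs over the partitions of $\{1,\ldots,k\}$ into two or more blocks, each of size at least two. All the windows are continuous shift-invariant functions on $\bR^k$, with $\lambda_k(\bm0)=1$ and $\lambda_\pi(\bm0)=0$. The block bootstrap with $L=M$ and no restarts has this form, with $\lambda_k=\lambda_{\mathrm{pyr}}$.

\begin{theorem}\label{univariate}
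Let $K\ge4$ be even. Suppose that, for an unbounded set of bandwidths, \eqref{corrected} is valid to order $K$ on one-channel samples of every length. Then every finite set $T\subset\bR$ has a random partition such that
\[
\lambda_k(\bt)=\Pr(t_1,\ldots,t_k\text{ lie in one block})\qquad(\bt\in T^k,\ 2\le k\le K).
\]
Consequently $\lambda_k(\bt)\ge\lambda_{\mathrm{pyr}}(b\bt)$ whenever $b=\limsup_{x\downarrow0}(1-\lambda_2(0,x))/x$ is finite. If some $\lambda_k$ is differentiable at the origin, or if there are no correction terms, then all the $\lambda_k$ are identically one.
\end{theorem}

\begin{proof}
Fix $n\ge2$ and take data of period $n$, with a single one and $n-1$ zeros in each period. Then $X^*_s$ is the indicator that $s\equiv U$, for some $U$ uniform modulo $n$. Let $Y$ be a realization with mean $1/n$, and put
\[
W_{t,a}=Y_{n\lfloor Mt/n\rfloor+a}\qquad(t\in T,\ 1\le a\le n).
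\]
As $M\to\infty$, the joint cumulants of these variables converge to \eqref{corrected} with the windows evaluated at the $t$'s and $\hC$ evaluated at the $a$'s. For a single $t$ the limits are the cumulants of $(X^*_1,\ldots,X^*_n)$. Therefore
\[
\E W_{t,a}^{K-2}(W_{t,a}-1)^2\to0,\qquad\E\Big(\sum_aW_{t,a}-1\Big)^2\to0 .
\]
Along a subsequence, then, $W$ converges in law and in all moments up to order $K$ to an array $\bm1\{J_t=a\}$, where the $J_t$ are random elements of $\{1,\ldots,n\}$. Each cumulant of $X^*_a$ is $1/n+O(n^{-2})$, so
\[
\Pr(J_{t_1}=\cdots=J_{t_k}=a)=\lambda_k(\bt)/n+O(n^{-2}).
\]
Sum over $a$, partition $T$ by the values of $J$, and let $n\to\infty$ along a subsequence. This gives the random partition.

By the union bound, $h(x)=1-\lambda_2(0,x)$ satisfies $h(x)\le jh(x/j)$ for every positive integer $j$. Thus $h(x)\le bx$ for $x>0$, and a second union bound gives $1-\lambda_k(\bt)\le b\,d(\bt)$. If $\lambda_k$ is differentiable at the origin, then so is $\lambda_2(0,x)=\lambda_k(0,\ldots,0,x)$. This function has a maximum at zero, so $b=0$ and all the windows equal one.

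Finally, suppose there are no correction terms, and take $n=2$. The limiting variables $\epsilon_t=2\cdot\bm1\{J_t=1\}-1$ are fair signs with covariance $\lambda_2$. For fair signs, $\cum(\epsilon_s,\epsilon_s,\epsilon_t,\epsilon_t)=-2(\E\epsilon_s\epsilon_t)^2$. By \eqref{corrected} the same cumulant is $-2\lambda_4(s,s,t,t)=-2\lambda_2(s,t)$. So $\lambda_2^2=\lambda_2$. By continuity $\lambda_2\equiv1$, and again $b=0$.
\end{proof}

The generalized Gabr-Rao windows of \cite{Berg} and the flat-top windows of \cite{BP} are differentiable at the origin. So none of them belongs to a system \eqref{corrected} that is valid to an even order $K\ge4$, whatever correction terms are used.

\section{Conclusions}

Positive definiteness has a natural extension to higher-order spectra, and its cost for projective estimators has been determined in every order. Through order three it imposes only the familiar rate $N^{-4/5}$, and the Gabr-Rao window is compatible with it. From order four on it forces an estimator to behave like a block bootstrap, and the pyramid \eqref{pyramid} becomes the optimal window. The general lower bound was proved from validity for $N^4$ channels; the smallest number of channels that suffices is not determined here.

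\begin{thebibliography}{99}

\bibitem{Andrews} D. W. K. Andrews. Heteroskedasticity and autocorrelation consistent covariance matrix estimation. \emph{Econometrica} 59, 1991.

\bibitem{Berg} A. Berg. Multivariate lag-windows and group representations. arXiv:math/0612674, 2006.

\bibitem{BP} A. Berg and D. N. Politis. Higher-order estimation of $s$-th order spectra with flat-top lag-windows. arXiv:math/0612681, 2006.

\bibitem{BLR} M. Blum, M. Luby and R. Rubinfeld. Self-testing/correcting with applications to numerical problems. \emph{J. Comput. System Sci.} 47, 1993.

\bibitem{CDHHK} E. Carlstein, K.-A. Do, P. Hall, T. Hesterberg and H. R. K\"unsch. Matched-block bootstrap for dependent data. \emph{Bernoulli} 4, 1998.

\bibitem{Hastad} J. H{\aa}stad. Some optimal inapproximability results. \emph{J. ACM} 48, 2001.

\bibitem{Kalai} G. Kalai. A Fourier-theoretic perspective on the Condorcet paradox and Arrow's theorem. \emph{Adv. in Appl. Math.} 29, 2002.

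\bibitem{Kunsch} H. R. K\"unsch. The jackknife and the bootstrap for general stationary observations. \emph{Ann. Statist.} 17, 1989.

\bibitem{Lahiri} S. N. Lahiri. Theoretical comparisons of block bootstrap methods. \emph{Ann. Statist.} 27, 1999.

\bibitem{Masry} E. Masry. On covariance functions of unit processes. \emph{SIAM J. Appl. Math.} 23, 1972.

\bibitem{NW} W. K. Newey and K. D. West. A simple, positive semi-definite, heteroskedasticity and autocorrelation consistent covariance matrix. \emph{Econometrica} 55, 1987.

\bibitem{Nordman} D. J. Nordman. A note on the stationary bootstrap's variance. \emph{Ann. Statist.} 37, 2009.

\bibitem{PP} E. Paparoditis and D. N. Politis. Tapered block bootstrap. \emph{Biometrika} 88, 2001.

\bibitem{Politis} D. N. Politis. Higher-order accurate, positive semidefinite estimation of large-sample covariance and spectral density matrices. \emph{Econometric Theory} 27, 2011.

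\bibitem{PR} D. N. Politis and J. P. Romano. The stationary bootstrap. \emph{J. Amer. Statist. Assoc.} 89, 1994.

\bibitem{Priestley} M. B. Priestley. Basic considerations in the estimation of spectra. \emph{Technometrics} 4, 1962.

\bibitem{SS} F. Sakaguchi and H. Sakai. A composite linear model generating a stationary stochastic process with given bispectrum. \emph{Workshop on Higher-Order Spectral Analysis}, Vail, 1989.

\bibitem{Schoenberg} I. J. Schoenberg. Positive definite functions on spheres. \emph{Duke Math. J.} 9, 1942.

\bibitem{Shao} X. Shao. The dependent wild bootstrap. \emph{J. Amer. Statist. Assoc.} 105, 2010.

\bibitem{RG} T. Subba Rao and M. M. Gabr. \emph{An Introduction to Bispectral Analysis and Bilinear Time Series Models}. Springer, 1984.

\bibitem{TZHW} R. Tang, A. R. Zhang, Y. Han and W. B. Wu. Bandable cumulant tensors: optimal estimation and applications in non-Gaussian data modeling. arXiv:2608.10161, 2026.

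\end{thebibliography}
\end{document}
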